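\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb,bm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\cal{\mathcal}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{On the Shannon Capacity of an $N$-class High-Mobility Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon capacity region of a high-mobility $N$-class wireless network is determined in the limit of large area. Link distances and fading are Rayleigh, the path loss is a power law of exponent $\alpha>2$, and the sources are peak-power limited and do not know the current channel. The region has a single-slot formula and is attained by treating interference as noise. It is not enlarged by full cooperation among the sources together with strictly causal feedback. Every rate vector in it satisfies $\sum_n 4\lambda_n\overline{R}_n^2\,r_n\le M\alpha/2$, where $\lambda_n$, $\overline{R}_n$ and $r_n$ are the density, mean link distance and rate in nats of class $n$, and $M$ is the number of receive antennas. As all densities grow, this one inequality describes the whole region. For $\alpha=4$ and $M=1$, Aloha with threshold receivers reaches about a quarter of this limit.
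\end{abstract}

\section{Introduction}

Modern wireless systems place many kinds of traffic on the same band. Sensors, device-to-device (D2D) links and cellular terminals differ in density, range and required rate, and each interferes with all the others. A designer needs to know how much traffic of each kind the band can carry, and on what terms one kind can be exchanged for another.

Stochastic geometry answers this question once a protocol has been chosen \cite{weber}. Stamatiou and Haenggi \cite{stamatiou} studied the stability of slotted Aloha with one and two classes of highly mobile users. Dester, Cardieri and Brito \cite{dester} treated $N$ classes by taking the link distances to be Rayleigh distributed. By their Corollary~1, transmit powers that stabilize the arrival rates $a_n$ exist if and only if
\begin{equation}\label{eq:aloha}
 \sum_{n=1}^N 4\lambda_n\overline{R}_n^2\,\theta_n^{2/\alpha}\,\frac{a_n}{1-a_n}<\frac{\sin(2\pi/\alpha)}{2\pi/\alpha},
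\end{equation}
where $\theta_n$ is the signal-to-interference ratio (SIR) threshold of class $n$. They interpret the right-hand side as a limited resource that the classes divide among themselves.

However, \eqref{eq:aloha} concerns one protocol and one kind of receiver. It says nothing about joint decoding, structured codes, incremental redundancy, or a central scheduler that exploits feedback. In this work we ask whether the limited resource is a property of the channel itself, and how large it is. This is a question about the capacity region of an interference network.

The closest earlier result is due to Jacquet \cite{jacquet09}. He showed that the sum of $\log(1+\mathrm{SIR})$ over all sources of a planar Poisson process, at one receiver, has mean $\alpha/2$. That identity evaluates Gaussian signals treated as noise, and does not bound other codes. Baccelli, El~Gamal and Tse \cite{bet} found the capacity region of interference networks restricted to Gaussian point-to-point codes and a related class of codes, and applied it to Poisson networks. Zhang and Haenggi \cite{zhang} bounded the low-rate throughput of successive cancellation in a uniform planar network by $\alpha/2-1$. Cut-set bounds appear in \cite{rodolakis}, and a single link in prescribed Poisson or stable interference is studied in \cite{pinto,freitas}. Treating interference as noise is known to achieve the sum capacity when interference is weak enough \cite{annapureddy}, whereas here interferers are often stronger than the intended source. It was remarked informally in \cite{nardelli} that joint decoding is hard to use under high mobility. To our knowledge, no matching converse for unrestricted codes has been given for the high-mobility model.

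We study the geometry of \cite{dester} on a torus. The blocklength tends to infinity first, so that each finite network has a capacity region in the usual sense, and the area tends to infinity afterwards. The sources have a peak-power constraint and do not know the channel of the current slot, and the destinations decode separately. We prove three main results.
\begin{enumerate}
\item At every density, the limiting capacity region is given by a single-slot formula and is attained by treating interference as noise, with inputs that need not be Gaussian. The region is the same when one controller knows all messages, all past channels and all past received signals, and chooses all the inputs (Theorem~\ref{th:capacity}).
\item Every rate vector in this region, in nats per symbol, satisfies
\begin{equation}\label{eq:law}
 \sum_{n=1}^N 4\lambda_n\overline{R}_n^2\,r_n\le \frac{M\alpha}{2},
\end{equation}
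where $M$ is the number of receive antennas. As all densities grow, \eqref{eq:law} becomes the exact capacity region (Theorem~\ref{th:law}). For $M=1$, Jacquet's constant is therefore a limit for all codes.
\item If a slot holds one symbol, each destination knows only its own gain, and the power limit is removed last, then a linear resource law like \eqref{eq:aloha} is exact at every density (Theorem~\ref{th:linear}).
\end{enumerate}

The proofs draw on several known ideas. Comparing a change of density with a change of scale is the argument used for SIR sums in \cite{jacquet13}; we apply it to the entropy of arbitrary signals. Feedback is handled by a chain of genies with harmonic weights, as in the broadcast converse of \cite{mat}. Cooperation is handled by revealing a few random inputs, which makes other random inputs nearly independent \cite{montanari,raghavendra}. The signals that attain \eqref{eq:law} are the on-off signals of capacity per unit cost \cite{verdu}.

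Section~\ref{sec:model} gives the model. Section~\ref{sec:slot} analyzes one slot of a Poisson network with independent inputs. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:application} uses them to assess Aloha and Gaussian signaling. The longer proofs are in the appendices, and Table~\ref{tab:symbols} collects the notation.

\section{System Model}\label{sec:model}

\begin{table}[hbt]
\centering
\caption{Notation}\label{tab:symbols}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\alpha>2$ & path loss exponent; $\delta=2/\alpha$ and $b=\alpha/2$\\
$N$ & number of classes\\
$\lambda_n>0$ & density of class $n$; $\lambda=\sum_n\lambda_n$\\
$\overline{R}_n$ & mean link distance; $\kappa_n=1/(4\overline{R}_n^2)$\\
$A$ & area of the network\\
$K_n$ & number of class-$n$ links; $K=\sum_nK_n$\\
$L$, $M$ & symbols per slot and receive antennas; $D=LM$\\
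$P$ & peak power, averaged over a slot\\
$r_n$ & rate of a class-$n$ link, in nats per symbol\\
$H$, $h$, $I$, $\KL$ & entropy, differential entropy, mutual information, relative entropy\\
$|\cdot|$ & Euclidean norm, or size of a finite set\\
$\Ein(y)$ & $\int_0^y(1-e^{-u})\,du/u$\\
\bottomrule
\end{tabular}
\end{table}

A square torus of area $A$ contains $K_n=\lfloor\lambda_nA\rfloor$ source--destination pairs of class $n$. In each slot the sources are placed independently and uniformly. Destination $i$ is displaced from its source in a uniform direction by an independent Rayleigh distance $R_i$. For class $n$ this distance has mean $\overline{R}_n$, so $\pi R_i^2$ is exponential with rate $\kappa_n$. Put $d_{ii}=R_i$, and for $j\ne i$ let $d_{ij}$ be the torus distance from source $j$ to destination $i$.

Each source has one antenna and each destination has $M$. The gains are the column vectors $g_{ij}=d_{ij}^{-\alpha/2}f_{ij}$, with independent fading $f_{ij}\sim\cal{CN}(0,I_M)$. The \emph{state} of a slot consists of all positions and gains. States are independent from slot to slot, which is the high-mobility assumption.

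In slot $t$, source $j$ sends a row vector $X_{j,t}\in\C^L$ with $|X_{j,t}|^2\le LP$, where $0<P<\infty$. Destination $i$ receives
\begin{equation*}
 Y_{i,t}=\sum_{j=1}^K g_{ij,t}X_{j,t}+V_{i,t}\in\C^{M\times L}\cong\C^D,
\end{equation*}
where the noises $V_{i,t}$ are independent and $\cal{CN}(0,I_D)$. We treat two receiver models. In the \emph{full} model every destination knows the whole state. In the \emph{direct} model destination $i$ knows only $g_{ii,t}$.

A code of $T$ slots and rate vector $\bm r=(r_1,\dots,r_N)$ gives each class-$n$ link $i$ an independent message $W_i$, uniform on $\lceil e^{TLr_n}\rceil$ values. Destination $i$ estimates $W_i$ from its own outputs and its channel knowledge. In a \emph{plain} code the inputs of source $j$ depend only on $W_j$. In a \emph{cooperative} code the inputs of slot $t$ are arbitrary functions of all messages and of all states and outputs of earlier slots.

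A rate vector is achievable if all error probabilities can be made to vanish as $T\to\infty$. The closures of the sets of achievable vectors are the capacity regions $\cal C_A^{\rm plain}\subset\cal C_A^{\rm coop}$.

\section{Single Slot Analysis}\label{sec:slot}

This section studies one slot of an infinite network whose sources send independent inputs. Section~\ref{sec:main} will show that this case determines the capacity region.

\subsection{Signaling Rules}

A \emph{signaling rule} assigns to each class the law of a pair $(U,X)$. The label $U$ takes finitely many values, and the input satisfies $|X|^2\le LP$.

Seen from a receiver, the values $s=\pi d^2$ of a planar Poisson point process (PPP) of density $\lambda$ form a PPP $s_1<s_2<\cdots$ of rate $\lambda$. Write $g(s)=(s/\pi)^{-b/2}f$, with fresh fading $f$ each time. Independently for each point $\nu$, draw a gain $g_\nu=g(s_\nu)$, a class equal to $n$ with probability $\lambda_n/\lambda$, and a pair $(U_\nu,X_\nu)$ with the law of that class. Let $\Phi$ denote all these data except the inputs. The interference is the \emph{field} $Z=\sum_{\nu\ge1}g_\nu X_\nu$.

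We use two elementary facts. First, if the fading vectors are independent of each other, of the distances $\bm d=(d_\nu)$ and of the random vectors $x_\nu$, then orthogonality and Jensen's inequality give
\begin{equation}\label{eq:moment}
 \E\Bigl|\sum_\nu d_\nu^{-\alpha/2}f_\nu x_\nu\Bigr|^\delta
 \le \E\Bigl(M\sum_\nu d_\nu^{-\alpha}\,\E\bigl[|x_\nu|^2\bigm|\bm d\bigr]\Bigr)^{\delta/2}.
\end{equation}
For a PPP, $\sum_\nu d_\nu^{-\alpha}$ has finite moments of every positive order below $\delta$. To see this, use subadditivity of the power for the points with $d_\nu<1$, and the finite mean of the remaining sum. Thus the series $Z$ converges and $\E|Z|^\delta<\infty$. Comparison with a density proportional to $e^{-|y|^\delta}$ shows that $h(Y)\le\E|Y|^\delta+\text{const}$. Hence all entropies of noisy signals below are finite.

The second fact is \emph{scaling}. Multiplying all gains by $p^{b/2}$ replaces each $s$ by $s/p$, and so turns a field of density $\lambda$ into one of density $p\lambda$. Also, $h(p^{b/2}Y)=h(Y)+Db\log p$.

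Now add an independent class-$n$ source with pair $(U_0,X_0)$ and gain $g_0=g(s_0)$, where $s_0$ is exponential with rate $\kappa_n$. Put $Y=g_0X_0+Z+V$ and
\begin{equation}\label{eq:rho}
 \rho_n=\begin{cases}
 L^{-1}I(X_0;Y\mid g_0,U_0,\Phi)&\text{in the full model},\\
 L^{-1}I(X_0;Y\mid g_0,U_0)&\text{in the direct model}.
 \end{cases}
\end{equation}
The second value is at most the first, because $\Phi$ is independent of $(g_0,U_0,X_0)$.

All our approximations rest on the following lemma, which is in the spirit of \cite{pw}. It needs only a fractional moment, and allows any dependence between $S$ and $S'$.

\begin{lemma}\label{lem:cont}
For each dimension there is a nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that
\begin{equation*}
 \bigl|h(S+V\mid C)-h(S'+V\mid C)\bigr|\le\omega\bigl(\E|S-S'|^\delta\bigr)
\end{equation*}
whenever $S$ and $S'$ have finite moments of order $\delta$ and $V$ is a standard complex Gaussian vector independent of $(S,S',C)$.
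\end{lemma}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\subsection{The Information Available at a Receiver}

Let $I_n(s)$ be the value of $I(X_0;Y\mid g_0,U_0,\Phi)$ when $s_0$ is fixed at $s$. The next proposition bounds the total information that one receiver obtains about all the sources, taken one at a time.

\begin{proposition}\label{prop:cons}
For every signaling rule,
\begin{equation*}
 \sum_{n=1}^N\lambda_n\int_0^\infty I_n(s)\,ds\le Db .
\end{equation*}
\end{proposition}
\begin{proof}
Let $0<p<1$, and let $(Z_p,\Phi_p)$ be the field with all densities multiplied by $p$. Reducing the noise cannot increase the entropy, so scaling gives
\begin{equation}\label{eq:scale}
 h(Z_p+V\mid\Phi_p)\ge h(Z_p+p^{b/2}V\mid\Phi_p)=h(Z+V\mid\Phi)+Db\log p .
\end{equation}
Color each point of $\Phi$ red with probability $1-p$, independently, and include the colors in $\Phi$. The other points form a copy of $\Phi_p$. If $X_{\rm red}$ denotes the inputs of the red points, then
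\begin{equation*}
 I(X_{\rm red};Z+V\mid\Phi)=h(Z+V\mid\Phi)-h(Z_p+V\mid\Phi_p)\le Db\log(1/p).
\end{equation*}
Given $\Phi$, the inputs are independent. The information about $X_{\rm red}$ is therefore at least the sum of the informations about the individual red inputs. By the Slivnyak--Mecke formula, this sum has mean $(1-p)\sum_n\lambda_n\int_0^\infty I_n(s)\,ds$. Divide by $1-p$ and let $p\to1$.
\end{proof}

For a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, define the compact convex set
\begin{equation*}
 \cal R[\varphi]=\Bigl\{\bm r\ge0 \Bigm| \exists\,\bm y\ge0:\ \sum_n4\lambda_n\overline{R}_n^2\,y_n\le1,\ \ r_n\le\varphi(y_n)\ \ \forall n\Bigr\}.
\end{equation*}
This is the form of a linear resource law: a link that receives the amount $y_n$ of the resource obtains the rate $\varphi(y_n)$.

\begin{proposition}\label{prop:outer}
For every signaling rule and either receiver model, $\bm\rho\in\cal R[Mb\Ein]$. If $N=1$, then also $\rho_1\le Mb\log(1+\kappa_1/\lambda_1)$.
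\end{proposition}
\begin{proof}
It suffices to treat the full model. Let $Y_s$ be the output when $s_0=s$, so that
\begin{equation*}
 I_n(s)=h(Y_s\mid g_0,U_0,\Phi)-h(Z+V\mid\Phi).
\end{equation*}
For $s'>s$ put $p=s/s'$. By scaling, $Y_{s'}$ can be realized as $p^{b/2}Y_s+Z'+(1-p^b)^{1/2}V'$, where $Z'$ is an independent field of density $(1-p)\lambda$ and $V'$ is independent noise. Data processing gives $I_n(s')\le I_n(s)$. Adding independent terms cannot lower the entropy, so $I_n(s')\ge I_n(s)-Db\log(s'/s)$.

Since $I_n$ is also integrable, these two inequalities imply
\begin{equation*}
 I_n(s)=Db\int_s^\infty \chi_n(u)\,\frac{du}{u}
\end{equation*}
for some function $0\le\chi_n\le1$. Let $x_n=\int_0^\infty\chi_n(u)\,du=(Db)^{-1}\int_0^\infty I_n(s)\,ds$. Proposition~\ref{prop:cons} gives $\sum_n\lambda_nx_n\le1$. Averaging over $s_0$,
\begin{equation*}
 \rho_n=Mb\int_0^\infty\chi_n(u)\,\frac{1-e^{-\kappa_nu}}{u}\,du\le Mb\Ein(\kappa_nx_n),
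\end{equation*}
because $(1-e^{-\kappa_nu})/u$ is decreasing. Take $y_n=\kappa_nx_n$.

For $N=1$, realize the intended source as the nearest point of an independent field of density $\kappa_1$. Adding the other points of that field cannot lower the conditional entropy of $Y$, and it produces a field of density $\lambda_1+\kappa_1$. Apply \eqref{eq:scale} to this field with $p=\lambda_1/(\lambda_1+\kappa_1)$.
\end{proof}

\subsection{On-Off Signaling}

In a dense network the bound is attained by sources that are almost always silent.

\begin{proposition}\label{prop:onoff}
Fix $\alpha$, $P$, $L$, $M$, the mean link distances, $\varepsilon>0$, and shares $\psi_n>0$ with $\sum_n\psi_n=1$. If $\min_n\lambda_n$ is large enough, there is a signaling rule for which, in the direct model,
\begin{equation*}
 4\lambda_n\overline{R}_n^2\,\rho_n\ge\psi_n(Mb-\varepsilon)\qquad\text{for all }n.
\end{equation*}
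\end{proposition}
\begin{proof}
Let $\Theta$ be uniform on the unit sphere of $\C^L$, and let $Z^\circ$ be the field of density one whose inputs are independent copies of $\Theta$. For $\tau>0$ put
\begin{equation*}
 Y^\circ=Z^\circ+\sqrt\tau\,V,\qquad
 \mathsf D(x)=\KL(Y^\circ+x\,\|\,Y^\circ),\qquad
 k_\tau(s)=\E\,\mathsf D\bigl(g(s)\Theta\bigr).
\end{equation*}
We first prove that
\begin{equation}\label{eq:kl}
 \liminf_{\tau\to0}\int_0^\infty k_\tau(s)\,ds\ge Db .
\end{equation}

Let $F_1,\dots,F_m$ be independent of each other and of $Y^\circ$. Adding them one at a time and using data processing, as in \cite{madiman}, gives
\begin{equation*}
 h\Bigl(Y^\circ+\sum_iF_i\Bigr)-h(Y^\circ)\le\sum_iI(F_i;Y^\circ+F_i)\le\sum_i\E\,\mathsf D(F_i).
\end{equation*}
Fix $\eta,\bar s>0$. With probability $\eta\bar s/m$ let $F_i=g(s)\Theta$, with $s$ uniform on $(0,\bar s)$, and otherwise let $F_i=0$. The right-hand side is then at most $\eta\int_0^\infty k_\tau$. As $m\to\infty$ and then $\bar s\to\infty$, the sum $\sum_iF_i$ can be coupled to converge, in the moment of order $\delta$, to a field $Z'$ of density $\eta$. For the first limit, couple the binomial number of nonzero terms with a Poisson number; for the second, use \eqref{eq:moment}. Lemma~\ref{lem:cont} and scaling now give
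\begin{align*}
 \eta\int_0^\infty k_\tau(s)\,ds&\ge h(Y^\circ+Z')-h(Y^\circ)\\
 &=Db\log(1+\eta)+h\bigl(Z^\circ+(1+\eta)^{-b/2}\sqrt\tau\,V\bigr)-h\bigl(Z^\circ+\sqrt\tau\,V\bigr).
\end{align*}
The characteristic function of $Z^\circ$ is $\exp(-c\,\E|\mathrm{Re}\langle\xi,f\Theta\rangle|^{2\delta})\le\exp(-c'|\xi|^{2\delta})$, with $c,c'>0$. So $Z^\circ$ has a bounded density, and the monotone function $h(Z^\circ+\sqrt\tau V)$ has a finite limit as $\tau\to0$. The difference of the last two entropies therefore vanishes in that limit. Dividing by $\eta$ and letting $\eta\to0$ proves \eqref{eq:kl}.

Next fix $\mu>0$ and put $a=\tau^{-1/2}\mu^{-b/2}$. Use constant labels. Let a class-$n$ source send $a\Theta$ with probability $p_n=\psi_n\mu/\lambda_n$, and zero otherwise. The active sources have density $\mu$, so $\sqrt\tau\,(Z+V)$ has the law of $Y^\circ$. After the same multiplication by $\sqrt\tau$, an active intended source contributes $g(\mu s_0)\Theta$.

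In the formula $I(X_0;Y\mid g_0)=\E\KL(P_{Y|X_0,g_0}\|P_{Y|g_0})$, keep only the event $X_0\ne0$. As $p_n\to0$, the law $P_{Y|g_0}$ tends to that of $Z+V$. Lower semicontinuity of relative entropy and Fatou's lemma give $\liminf L\rho_n/p_n\ge\E\,k_\tau(\mu s_0)$. Equivalently,
\begin{equation*}
 \liminf_{\min_j\lambda_j\to\infty}\frac{\lambda_n\rho_n}{\kappa_n}\ge\frac{\psi_n}{L}\int_0^\infty e^{-\kappa_ns/\mu}\,k_\tau(s)\,ds .
\end{equation*}
By \eqref{eq:kl} and monotone convergence, we can choose $\tau$ small and then $\mu$ large so that the right-hand side exceeds $\psi_n(Mb-\varepsilon)$ for every $n$. A large $\mu$ also ensures $a^2\le LP$.
\end{proof}

\section{Capacity of the Multiple-Class Network}\label{sec:main}

We return to the finite network and to arbitrary codes. For either receiver model, define from \eqref{eq:rho}
\begin{equation*}
 \cal C=\text{closed convex hull of }\{\bm r\mid 0\le\bm r\le\bm\rho\text{ for some signaling rule}\}.
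\end{equation*}
This set is compact by Proposition~\ref{prop:outer}.

\begin{theorem}\label{th:capacity}
Fix either receiver model and all parameters other than the area. As $A\to\infty$, both $\cal C_A^{\rm plain}$ and $\cal C_A^{\rm coop}$ converge to $\cal C$ in the Hausdorff distance.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:capacity}.
\end{proof}

The difficulty is in the converse. Since $T\to\infty$ first, each destination meets each interferer arbitrarily often and may learn part of its message. With cooperation and feedback, the inputs may also be correlated with each other and with what a destination already knows. The proof shows that these effects cannot benefit a positive fraction of the links at once.

\begin{theorem}\label{th:law}
The following hold in either receiver model, for all $P$, $L$ and $M$.
\begin{enumerate}
\item[(i)] At every density, $\cal C\subset\cal R[Mb\Ein]$. In particular, every $\bm r\in\cal C$ satisfies \eqref{eq:law}.
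\item[(ii)] As $\min_n\lambda_n\to\infty$ with the other parameters fixed,
\begin{equation*}
 \bigl\{(4\lambda_n\overline{R}_n^2\,r_n)_{n\le N}\bigm|\bm r\in\cal C\bigr\}
 \longrightarrow\Bigl\{\bm z\ge0\Bigm|\sum_nz_n\le\frac{M\alpha}{2}\Bigr\}
\end{equation*}
in the Hausdorff distance.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\cal R[Mb\Ein]$ is closed and convex, so Proposition~\ref{prop:outer} gives the inclusion. The inequality $\Ein(y)\le y$ then gives \eqref{eq:law}. By Proposition~\ref{prop:onoff}, each interior point of the simplex eventually belongs to the set on the left in (ii). Compactness of the simplex completes the proof.
\end{proof}

The dense limit does not depend on the power, the slot length, or the receivers' knowledge of the interfering channels. In one case the region is an exact linear resource law at every density. Let $\cal C_\infty$ be the closure of the union of the regions $\cal C$ over all $P$. This is the interference-limited regime, which is the one considered in \cite{dester}.

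\begin{theorem}\label{th:linear}
In the direct model with $L=1$, we have $\cal C_\infty=\cal R[\mathsf C]$ at every density, where
\begin{equation*}
 \mathsf C(y)=\sup\bigl\{I(X;gX+Z^\circ\mid g)\bigm|X\in\C\text{ bounded},\ \E|X|^{4/\alpha}\le y\bigr\}.
\end{equation*}
Here $X$, $g$ and $Z^\circ$ are independent, $g=g(s)$ with $s$ exponential of rate one, and $Z^\circ\in\C^M$ is the isotropic stable vector with characteristic function $\exp(-\pi\Gamma(1-\delta)(|\xi|/2)^{2\delta})$.
\end{theorem}
\begin{proof}
Let $X^{(n)}$ denote the class-$n$ input of a rule, and put $\sigma=\sum_n\lambda_n\E|X^{(n)}|^{2\delta}$. Given the distances and inputs, $Z$ is Gaussian with covariance $\sum_\nu d_\nu^{-\alpha}|X_\nu|^2I_M$. The Laplace functional of the PPP then shows that $Z$ has the law of $\sigma^{b/2}Z^\circ$. The direct gain of class $n$ has the law of $\kappa_n^{b/2}g$.

If $\sigma=0$, all rates vanish. Otherwise, removing the noise and the conditioning on $U_0$ cannot decrease \eqref{eq:rho}. Hence $\rho_n\le\mathsf C(y_n)$ with $y_n=\kappa_n\E|X^{(n)}|^{2\delta}/\sigma$, and $\sum_n\lambda_ny_n/\kappa_n=1$.

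Conversely, let $\sum_n\lambda_ny_n/\kappa_n\le1$, and take bounded $X^{(n)}$ with $\E|X^{(n)}|^{2\delta}\le y_n$. Use the inputs $a\kappa_n^{-b/2}X^{(n)}$. Then $Y/a$ has the form $gX^{(n)}+\beta Z^\circ+V/a$ with $\beta\le1$. Adding an independent stable vector replaces $\beta$ by one and cannot increase the information. Lower semicontinuity gives $\liminf_{a\to\infty}\rho_n\ge I(X^{(n)};gX^{(n)}+Z^\circ\mid g)$.

It remains to check that $\cal R[\mathsf C]$ is closed and convex. The function $\mathsf C$ is nondecreasing, and it is concave because mutual information is concave in the input law. The previous paragraph with $N=1$, together with Theorem~\ref{th:law}, gives $\mathsf C\le Mb\Ein$. So $\mathsf C$ is finite and continuous, including at zero.
\end{proof}

The function $\mathsf C$ depends only on $\alpha$ and $M$. In this case the whole $N$-class problem reduces to the capacity--cost function of one point-to-point channel.

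\section{Interpretation and Application of the Results}\label{sec:application}

In this section $M=1$ and $c_\delta=\Gamma(1+\delta)\Gamma(1-\delta)=\pi\delta/\sin(\pi\delta)$.

\subsection{The Efficiency of Aloha}

Credit a packet that needs the SIR $\theta_n$ with $\log(1+\theta_n)$ nats per symbol. A stable Aloha class then carries the rate $r_n=a_n\log(1+\theta_n)$, and \eqref{eq:aloha} implies
\begin{equation*}
 \sum_n4\lambda_n\overline{R}_n^2\,r_n<\max_{\theta>0}\frac{\log(1+\theta)}{c_\delta\,\theta^\delta}.
\end{equation*}
This bound is approached as the densities grow, since then $a_n\to0$. Its left-hand side is that of \eqref{eq:law}. In dense networks, the terms of exchange found in \cite{dester} are therefore the optimal ones. For example, a nat per unit area given up by a cellular class buys $(\overline{R}_{\rm cell}/\overline{R}_{\rm D2D})^2$ nats per unit area for a D2D class.

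The size of the resource is different. For $\alpha=4$ the maximum above is about $0.512$, against the capacity $2$. For $\alpha=3$ it is about $0.289$, against $1.5$. Thus Aloha with threshold receivers uses about $26\%$ and $19\%$ of a dense channel, respectively. By Theorem~\ref{th:capacity} and Proposition~\ref{prop:onoff}, the rest can be recovered without cooperation or feedback, by coding across slots.

\subsection{Gaussian Signaling at Finite Density}

At finite density, Gaussian codes with one power level per class are within a constant of capacity. Define
\begin{equation*}
 \Psi(y)=\int_0^\infty\frac{y}{y+c_\delta\theta^\delta}\,\frac{d\theta}{1+\theta}.
\end{equation*}

\begin{corollary}\label{cor:gap}
In the full model with $M=1$, for every $L$ and all densities,
\begin{equation*}
 \cal R[\Psi]\subset\cal C_\infty\subset\cal R[b\Ein],\qquad b\Ein-\Psi\le b(\gamma+\log c_\delta),
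\end{equation*}
where $\gamma$ is Euler's constant. For $N=1$ and $y=1/(4\lambda_1\overline{R}_1^2)$, the largest rate in $\cal C_\infty$ lies between $\Psi(y)$ and $b\log(1+y)$, and these differ by at most $b\log c_\delta$.
\end{corollary}
\begin{proof}
Let $\sum_n\lambda_ny_n/\kappa_n=1$, and give class $n$ independent Gaussian symbols of power $a^2(y_n/\kappa_n)^b$. By \eqref{eq:moment} and Lemma~\ref{lem:cont}, truncating these inputs at a high level changes $\bm\rho$ arbitrarily little. As $a\to\infty$, the rate of class $n$ tends to $\E\log(1+\mathrm{SIR}_n)$. The success probability with all sources active \cite[Appendix~A]{dester} is $\P(\mathrm{SIR}_n>\theta)=y_n/(y_n+c_\delta\theta^\delta)$, so this rate is $\Psi(y_n)$. The upper bounds come from Proposition~\ref{prop:outer}.

For the gaps, write $\Psi(y)=\E\log(1+(y\Xi/c_\delta)^b)$, where $\P(\Xi>u)=1/(1+u)$. Since $\E\log\Xi=0$, we have $\Psi(y)-b\log(y/c_\delta)\to0$ as $y\to\infty$. Moreover,
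\begin{equation*}
 y\Psi'(y)=b\int_0^\infty\frac{y\theta^{-\delta}/c_\delta}{1+y\theta^{-\delta}/c_\delta}\,\frac{d\theta}{(1+\theta)^2}\le\frac{by}{1+y},
\end{equation*}
by Jensen's inequality and $\int_0^\infty\theta^{-\delta}(1+\theta)^{-2}d\theta=c_\delta$. So $b\log(1+y)-\Psi(y)$ increases to $b\log c_\delta$. Likewise $\Ein(y)-\log(1+y)$ increases to $\gamma$, because $1-e^{-y}\ge y/(1+y)$.
\end{proof}

For one class the gap is below $0.91$ nats at $\alpha=4$. It tends to zero as $\alpha\to\infty$, uniformly in the density.

\section{Conclusions}

We determined the large-area capacity region of a high-mobility $N$-class network whose sources do not know the current channel. Cooperation among sources, strictly causal feedback and decoding of interfering messages do not enlarge it. The limited resource observed for Aloha is a property of the channel: all codes obey \eqref{eq:law}, and in dense networks no other constraint remains. The constant relies on the pure power-law path loss, through scaling. Its attainment uses the Rayleigh link distance, whose planar density is largest at the origin. At finite density the formula for $\cal C$ is an optimization over input laws. We have not shown that Gaussian inputs solve it in the full model, and Corollary~\ref{cor:gap} only bounds their loss.

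\appendices

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

Let the complex dimension be $D$, and put $F=S'-S$. For $0<\eta<1$ write $V=\sqrt{1-\eta}\,V_1+\sqrt\eta\,V_2$, with $V_1$ and $V_2$ independent and standard. Then $S'+V$ is the sum of the outputs of two parallel Gaussian channels, so
\begin{equation*}
 h(S'+V\mid C)-h(V)\le I(S;S+\sqrt{1-\eta}\,V_1\mid C)+I(F;F+\sqrt\eta\,V_2\mid C).
\end{equation*}
Adding noise cannot lower the entropy, so the first term is at most $h(S+V\mid C)-h(V)-D\log(1-\eta)$.

The second term does not decrease when $C$ is dropped. Let $\eta Q$ be a point of the lattice $\eta\Z^{2D}$ nearest to $F$. Each complex coordinate of $F-\eta Q$ has modulus at most $\eta$, so the second term is at most $H(Q)+D\log(1+\eta)$. Also $|Q|\le2|F|/\eta$. For every $\beta>0$, Gibbs' inequality gives
\begin{equation*}
 H(Q)\le\beta\,(2/\eta)^\delta\,\E|F|^\delta+\log\sum_{z\in\Z^{2D}}e^{-\beta|z|^\delta},
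\end{equation*}
and the last term vanishes as $\beta\to\infty$. Taking $\eta$ small, then $\beta$ large, and then $\E|F|^\delta$ small makes the resulting bound on $h(S'+V\mid C)-h(S+V\mid C)$ arbitrarily small. Exchanging $S$ and $S'$ gives the other direction. \hfill$\square$

\section{Proof of Theorem~\ref{th:capacity}}\label{app:capacity}

\subsection{Poisson Approximation}

A \emph{random name} is a source index that equals a given class-$n$ source with probability $\lambda_n/(\lambda K_n)$. Fix $q$ distinct links $i_1,\dots,i_q$. In the \emph{ideal slot}, each destination $i_l$ keeps its direct gain and its noise. Its interferers are replaced by a planar PPP of density $\lambda$, whose points carry independent fading and independent random names. The $q$ processes are independent of each other and of the direct gains.

\begin{lemma}\label{lem:poisson}
Fix $q$. The true and ideal slots can be coupled as follows. For each $l$, some interferers of $i_l$ are matched one-to-one with points of the $l$-th process that have the same name, distance and gain. All unmatched interferers and points have independent fading. The sum $\Lambda_l$ of $d^{-\alpha}$ over them satisfies $\E\Lambda_l^{\delta/2}\to0$ as $A\to\infty$, uniformly in $i_1,\dots,i_q$.
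\end{lemma}
\begin{proof}
Fix a radius $\varrho$, and condition on the positions and direct gains of the $q$ selected links. With probability tending to one, the discs of radius $\varrho$ around their destinations are disjoint, and none contains the source of another selected link.

On this event each unselected source independently falls in the union of the discs with probability $q\pi\varrho^2/A$, at a uniform position. In the ideal slot, the points with a given class-$n$ name form a PPP of density $\lambda_n/K_n=1/A+O(A^{-2})$. Inside the discs, the two laws thus differ in total variation by $O(A^{-2})$ for each unselected name and by $O(A^{-1})$ for each selected name. The total is $O(A^{-1})$. Use a maximal coupling, and when it succeeds match the points inside the discs and give them equal fading. In all other cases match nothing.

On the event of success, $\Lambda_l$ involves only distances above $\varrho$, and its mean on that event is $O(\varrho^{2-\alpha})$ uniformly in $A$. Also $\E\Lambda_l^{3\delta/4}$ is bounded uniformly in $A$ and $\varrho$, by the argument after \eqref{eq:moment}. Hölder's inequality on the event of failure gives $\limsup_A\E\Lambda_l^{\delta/2}=O(\varrho^{(2-\alpha)\delta/2})$. Let $\varrho$ grow slowly with $A$.
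\end{proof}

Suppose that matched points carry equal inputs, and that all inputs obey the power constraint and are independent of the fading and noise. By \eqref{eq:moment} and Lemma~\ref{lem:cont}, conditional entropies of the true and ideal outputs of these destinations then differ by $o(1)$, uniformly in the law of the inputs. In the full model we apply Lemma~\ref{lem:cont} with both states in the conditioning. This is allowed because, given one state, the other is irrelevant to the corresponding outputs.

\subsection{Achievability}

Fix a signaling rule. Draw labels $U_{j,t}$ independently over sources and slots, as part of the code design. Given the labels, draw all codeword entries independently from the conditional input laws. Averaged over the other codebooks, link $i$ is a memoryless channel with side information at the receiver. This information is $(g_{ii},U_i)$ in the direct model, and the state together with all labels in the full model. By the random coding theorem, all links can simultaneously approach their conditional mutual informations with vanishing average error. Hence some deterministic plain code does so.

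Apply Lemma~\ref{lem:poisson} with $q=1$. Give each matched point the pair $(U,X)$ of its source, and each unmatched point a fresh pair of its class. The ideal output is then the $Y$ of \eqref{eq:rho}, so the mutual information of a class-$n$ link tends to $L\rho_n$. Time sharing gives convex combinations. Since $\cal C$ is compact, the distance from its points to $\cal C_A^{\rm plain}$ tends to zero uniformly.

\subsection{Converse}

Fix $\varepsilon>0$ and integers $m\ge1$ and $q\ge2$. Let $\cal A$ be a finite $\varepsilon$-net of the ball $\{|x|^2\le LP\}$, contained in that ball, and let $\hat x$ be a point of $\cal A$ nearest to $x$. Consider a cooperative code of $T$ slots, with rates $\bm r$ and all error probabilities at most $P_e$.

\emph{Step 1: a chain of genies.} Choose distinct links $\bm i=(i_1,\dots,i_q)$ uniformly at random. We now index their messages and outputs by $l=1,\dots,q$. For each $l$ and each slot $t$, draw $m$ fresh random names. Let $O_{l,t}$ consist of these names, the quantized slot-$t$ inputs of the named sources, and $\hat X_{i_l,t}$. Let $\Sigma_{l,t}$ be the channel knowledge of destination $i_l$ in slot $t$. Define the record and the history of link $l$ by
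\begin{equation*}
 B_{l,t}=(O_{l,t},\Sigma_{l,t},Y_{l,t}),\qquad S_{l,t}=(W_l,B_{l,1},\dots,B_{l,t-1}).
\end{equation*}
A subscript $<k$ denotes the tuple over $l<k$, and a superscript $t$ denotes the first $t$ slots.

Fix $2\le k\le q$, and give destination $i_k$ the messages and records of the links before it. For each value of $\bm i$ with $i_k$ in class $n$, Fano's inequality and the chain rule give
\begin{align}
 (1-P_e)TLr_n-\log2&\le I(W_k;B_{<k}^T,\Sigma_k^T,Y_k^T\mid W_{<k})\nonumber\\
 &=\sum_tI(W_k;B_{<k,t},\Sigma_{k,t},Y_{k,t}\mid S_{<k,t},\Sigma_k^{t-1},Y_k^{t-1})\nonumber\\
 &\le\sum_tI(S_{k,t};B_{<k,t},\Sigma_{k,t},Y_{k,t}\mid S_{<k,t}).\label{eq:fano}
\end{align}
Take $t$ uniform on $\{1,\dots,T\}$ and drop it from the notation. Information quantities are computed for fixed $(t,\bm i)$, and $\E$ applied to them averages over $(t,\bm i)$. Let $X$ be the array of all inputs of the slot.

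\emph{Step 2: passing to the ideal slot.} The current state and noises are independent of $(X,O_{\le q},S_{\le q})$, because the feedback is strictly causal. The summand in \eqref{eq:fano} therefore equals
\begin{equation*}
 I(S_k;O_{<k}\mid S_{<k})+h(Y_{\le k}\mid\Sigma_{\le k},O_{<k},S_{<k})-h(Y_{\le k}\mid\Sigma_{\le k},O_{<k},S_{\le k}).
\end{equation*}
Replace the current slot by the ideal one, in which a point named $j$ carries the input $X_j$. The histories are left unchanged. Now $\Sigma_l$ is the direct gain, together with the distances, gains and names of the $l$-th process in the full model. By Lemmas~\ref{lem:poisson} and~\ref{lem:cont}, the summand changes by $o(1)$ as $A\to\infty$, uniformly in the code, $t$ and $\bm i$.

The ideal slot has two properties. Given $X$ and $(t,\bm i)$, the records $B_1,\dots,B_q$ are independent of each other and of the histories. Also, the triples $(i_l,S_l,B_l)$ are exchangeable jointly with $(t,X)$. With $C_k=(S_{<k},B_{<k})$, the summand is $u_k+v_k$, where
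\begin{equation*}
 u_k=I(S_k;B_{<k}\mid S_{<k}),\qquad v_k=I(S_k;Y_k\mid C_k,\Sigma_k).
\end{equation*}

\emph{Step 3: choosing $k$.} Put $z_k=k^{-1}\,\E\,I(X;B_{\le k}\mid S_{\le k})\ge0$. For $l<k$, conditional independence and then exchangeability give
\begin{align*}
 \E\,I(X;B_{l+1}\mid B_1,\dots,B_l,S_{\le k})&\le\E\,I(X;B_{l+1}\mid B_2,\dots,B_l,S_{\le k})\\
 &=\E\,I(X;B_l\mid B_{<l},S_{\le k}).
\end{align*}
So the $k$ terms in the chain rule for $kz_k$ are nonincreasing, and the first $k-1$ of them sum to at least $(k-1)z_k$. Since $B_{<k}$ is independent of the histories given $X$,
\begin{equation*}
 \E u_k=\E\,I(X;B_{<k}\mid S_{<k})-\E\,I(X;B_{<k}\mid S_{\le k})\le(k-1)(z_{k-1}-z_k).
\end{equation*}
Moreover $z_1\le(m+1)\log|\cal A|+c_0$, where $c_0$ bounds $h(Y_1)-h(V)$. By \eqref{eq:moment}, $c_0$ can be chosen independently of the code, $A$ and $q$.

Let $J$ be a fresh random name, and put $e_k=H(\hat X_J\mid J,C_k)$ and $\Delta_k=e_k-e_{k+1}$. Since $C_{k+1}$ contains $C_k$, we have $\Delta_k\ge0$ and $\sum_{k=2}^q\Delta_k\le\log|\cal A|$. Hence
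\begin{equation*}
 \sum_{k=2}^q\frac{\E[u_k+\Delta_k]}{k-1}\le c_1\triangleq(m+2)\log|\cal A|+c_0 .
\end{equation*}
The weights $1/(k-1)$ sum to at least $\log q$. So some $k$ has $\E[u_k+\Delta_k]\le c_1/\log q$, and we fix this $k$. Let $\E_n$ denote expectation given that $i_k$ is in class $n$, an event of probability $K_n/K$. Both terms are nonnegative, so
\begin{equation}\label{eq:small}
 \E_n[u_k+\Delta_k]\le\zeta\triangleq\frac{K}{\min_jK_j}\,\frac{c_1}{\log q}\qquad\text{for every }n.
\end{equation}

\emph{Step 4: making the interferers independent.} Put $S'=(S_k,\hat X_{i_k})$. Then
\begin{equation}\label{eq:vk}
 v_k\le h(Y_k\mid C_k,\Sigma_k)-h(Y_k\mid C_k,\Sigma_k,S').
\end{equation}
List the points of the $k$-th process by increasing distance, with distances $d_\nu$, gains $g_\nu$ and names $J_\nu$. Let $d_0$ and $g_0$ be the direct distance and gain. The names are independent of $(X,C_k,S')$. Let $Q_j$ be the conditional law of $\hat X_j$ given $C_k$.

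Compare the law of $(\hat X_{J_1},\dots,\hat X_{J_m})$ given $(C_k,S',J_{\le m})$ with the product $Q_{J_1}\otimes\dots\otimes Q_{J_m}$. By the chain rule, the mean relative entropy between them is
\begin{equation*}
 \sum_{\nu=1}^m\Bigl[e_k-H\bigl(\hat X_{J_\nu}\bigm|J_{\le\nu},\hat X_{J_1},\dots,\hat X_{J_{\nu-1}},C_k,S'\bigr)\Bigr]\le m\Delta_k .
\end{equation*}
Indeed, each subtracted entropy is at least $e_{k+1}$, because $C_{k+1}$ contains $C_k$, $S'$, and $m$ fresh names with their quantized inputs.

By Pinsker's inequality and maximal coupling, we can construct $X_1^*,X_2^*,\dots$ with two properties. Given $(C_k,S')$ and all the names, they are independent with laws $Q_{J_\nu}$. With probability at least $1-\sqrt{m\Delta_k}$, we have $X_\nu^*=\hat X_{J_\nu}$ for all $\nu\le m$. The construction is independent of the distances, fading and noise at destination $i_k$. Using the noise of $Y_k$, put
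\begin{equation*}
 Y^*=g_0\hat X_{i_k}+\sum_{\nu\ge1}g_\nu X_\nu^*+V .
\end{equation*}
By \eqref{eq:moment}, \eqref{eq:small} and Jensen's inequality, $\E_n|Y_k-Y^*|^\delta$ is at most
\begin{equation*}
 \eta_n\triangleq M^{\delta/2}\,\E_n\Bigl(\varepsilon^2d_0^{-\alpha}+\bigl(\varepsilon^2+4LP\sqrt{m\zeta}\bigr)\sum_{\nu\ge1}d_\nu^{-\alpha}+4LP\sum_{\nu>m}d_\nu^{-\alpha}\Bigr)^{\delta/2}.
\end{equation*}
Apply Lemma~\ref{lem:cont} to both entropies in \eqref{eq:vk}, under $\E_n$ and with $(t,\bm i)$ in the conditioning. Given $(C_k,\Sigma_k)$, the vector $Y^*$ depends on $S'$ only through $\hat X_{i_k}$. Therefore
\begin{equation}\label{eq:vk2}
 \E_nv_k\le\E_n\,I(\hat X_{i_k};Y^*\mid C_k,\Sigma_k)+2\,\omega(\eta_n).
\end{equation}

\emph{Step 5: identifying a signaling rule.} The joint law of $(X,C_k)$ depends on $(t,\bm i)$ only through $(t,i_{<k})$. So the laws $Q_j$ are functions of $\Omega=(t,i_{<k},C_k)$. Each value of $\Omega$ defines a signaling rule, in which the label $U$ of class $n$ is a uniform class-$n$ source and the input has law $Q_U$. Let $\bm\rho(\Omega)$ be its rate vector \eqref{eq:rho}.

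Given $\Omega$, the interference in $Y^*$ is exactly the field of this rule, and $i_k$ plays the role of $U_0$. Also $\P(i_k=j\mid\Omega)\le1/(K-q)$ for every $j$. Since mutual information is nonnegative,
\begin{equation*}
 \E_n\,I(\hat X_{i_k};Y^*\mid C_k,\Sigma_k)\le\frac{K}{K-q}\,L\,\E\rho_n(\Omega).
\end{equation*}
Combining this with \eqref{eq:fano}, \eqref{eq:small} and \eqref{eq:vk2}, we obtain for all $n$
\begin{equation*}
 (1-P_e)\,r_n-\frac{\log2}{TL}\le\frac{K}{K-q}\,\E\rho_n(\Omega)+\frac{\zeta+2\,\omega(\eta_n)+o(1)}{L}.
\end{equation*}
The variable $\Omega$ is the same for all classes, so the vector $\E\bm\rho(\Omega)$ lies in the compact convex set $\cal C$.

The error terms on the right do not depend on the code. They can be made arbitrarily small by choosing $\varepsilon$ small and $m$ large, then $q$ large, and then $A$ large. For $\eta_n$ this follows from dominated convergence, since $\sum_{\nu\ge0}d_\nu^{-\alpha}$ has a finite moment of order $\delta/2$. For each such $A$ and each achievable $\bm r$, let $T\to\infty$ and $P_e\to0$. Since $\cal C$ is closed under lowering coordinates towards zero, the distance from the points of $\cal C_A^{\rm coop}$ to $\cal C$ tends to zero uniformly. Together with achievability and $\cal C_A^{\rm plain}\subset\cal C_A^{\rm coop}$, this proves the theorem. \hfill$\square$

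\end{document}
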